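# SPULTRA Converges With Any Number of Relaxed LALM Inner Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The SPULTRA algorithm of Ye, Ravishankar, Long, and Fessler reconstructs low-dose CT images using a shifted-Poisson likelihood and a union of learned transforms. Its convergence theorem assumes exact image updates and describes only accumulation points. The implemented update instead runs a few iterations of a relaxed linearized augmented Lagrangian method (LALM) with a decreasing penalty. This paper removes the exactness assumption. We construct an energy function showing that, with one subset of the data, this inner solver gives sufficient decrease wherever it is stopped. Consequently, for every data set, initialization, and sequence of inner iteration counts, the whole image sequence converges, with finite length and at least a polynomial rate. No line search or inner stopping test is needed. The rate is linear for almost all measurements when the beam-hardening response is increasing. For any number of ordered subsets, we bound the stationarity error by the subset imbalance and show that the order of this bound is attained.

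**Index Terms**—Computed tomography, transform learning, shifted-Poisson model, inexact majorization-minimization, augmented Lagrangian, convergence analysis.

## I. Introduction

Lowering the X-ray dose in computed tomography (CT) makes accurate models of both the measurements and the images more important. Such models lead to large nonconvex problems, usually solved with nested iterations. Because projections are expensive, the inner loop is stopped long before it converges. This section reviews the guarantees available for such methods and then summarizes our results.

### A. Background

Zheng et al. [2] combined penalized weighted least squares with a union of learned transforms (PWLS-ULTRA). Ye et al. [1] replaced the least-squares term by a shifted-Poisson likelihood, which they majorized with the parabolas of Erdoğan and Fessler [3]. Their algorithm, SPULTRA, alternates an image update with sparse coding and clustering.

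Building on [4], Theorem 1 of [1] shows that the objective decreases, that accumulation points are partial optimizers with a common value, and that differences of successive images vanish. It assumes exact image updates, and it gives neither convergence of the images nor a rate.

Methods based on the Łojasiewicz inequality give whole-sequence convergence for many nonconvex algorithms [5], [6]. Recently, Adly et al. [7] obtained finite length and rates for variable Bregman majorization-minimization, with each surrogate minimized exactly. The inexact frameworks [6], [8], [9] require each update to satisfy decrease or accuracy conditions. These must be enforced during the run or proved for the particular inner solver.

The inner solver of [1], [2] is the relaxed ordered-subsets (OS) LALM of Nien and Fessler [10]. They proved a duality-gap bound for time-averaged iterates, with one subset and a fixed penalty. SPULTRA decreases the penalty, returns the last iterate, and restarts after a few passes. An asymptotic result for the inner solver does not show that such an output is even as good as the starting image.

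### B. Contributions

Our main new ingredient is an energy inequality for the last iterate of relaxed LALM (Lemma 3). It includes the box constraint, all relaxation parameters in $[1,2]$, and a class of penalty schedules containing that of [1], [10].

With one subset, it yields every conclusion of [1, Theorem 1] for arbitrarily truncated image updates, together with whole-sequence convergence and rates (Theorem 1). Exact updates are a special case. With several subsets, it yields a stationarity bound of optimal order, and an example shows that exact convergence can fail (Theorem 2). We also verify the majorization property used in [1] for concave increasing beam hardening, which [3] does not treat.

Combining inequalities at consecutive iterates with suitable weights is a known technique [11], [12]. The energy and weights used here are, to our knowledge, new. The passage from descent to finite length and rates adapts [5], [6], and the almost-everywhere statement uses a standard transversality argument.

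### C. Organization

Sections II and III specify the problem and the algorithm. Section IV states the theorems, Section V gives the example, and Section VI concludes. The remaining proofs are in the supplement.

## II. Problem Formulation

Let $\mathcal X=[0,x_{\max}]^{N_p}$, and let $\mathfrak X$ equal $0$ on $\mathcal X$ and $+\infty$ elsewhere. The system matrix $A\in\mathbb R^{N_d\times N_p}$ has nonnegative entries. Thus $[Ax]_i\in[0,\bar l_i]$ on $\mathcal X$, where $\bar l_i=x_{\max}[A\mathbf 1]_i$. The objective of [1] is

$$G(x,Z,\Gamma)=\mathsf L(x)+\mathsf R(x,Z,\Gamma)+\mathfrak X(x).\tag{P0}$$

The data-fidelity term is $\mathsf L(x)=\sum_i h_i([Ax]_i)$, where $h_i=\psi_i\circ f_i$ and

$$\psi_i(u)=I_0e^{-u}+\sigma^2-Y_i\log(I_0e^{-u}+\sigma^2),\qquad f_i(l)=s_{1i}l+s_{2i}l^2.\tag{1}$$

Here $I_0>0$ is the incident intensity, $\sigma^2\ge0$ is the electronic noise variance, $Y_i\ge0$ is a shifted measurement, and $f_i$ models beam hardening. The regularizer is

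$$\mathsf R(x,Z,\Gamma)=\beta\sum_j\tau_j\left\{\|\Omega_{\Gamma_j}P_jx-z_j\|^2+\gamma_c^2\|z_j\|_0\right\},\tag{2}$$

with $\beta,\gamma_c>0$. The matrix $P_j$ extracts patch $j$, whose class is $\Gamma_j\in\{1,\dots,K\}$ and whose code $z_j$ is column $j$ of $Z$.

**(A1)** The transforms $\Omega_k$ are invertible, the weights $\tau_j$ are positive, and the patches cover the image.

Under (A1), there is $\mu>0$ with $\nabla_x^2\mathsf R\succeq\mu I$ for all $\Gamma$. The proof in [1] also uses this positive definiteness.

Norms are Euclidean. For $H\succeq0$, we write $\langle x,y\rangle_H=x^THy$ and $\|x\|_H^2=x^THx$. The normal cone of $\mathcal X$ at $x$ is $\mathcal N(x)$, so $\partial_xG=\nabla_x(\mathsf L+\mathsf R)+\mathcal N(x)$.

## III. Algorithm

This section recalls Algorithm 1 of [1]. Superscripts $n$ count outer iterations, and subscripts $t$ count inner steps.

### A. Surrogate Function Design

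With $l_i^n=[Ax^n]_i$, the data-fidelity term is replaced by $\phi_n(x)=\sum_iq_i^n([Ax]_i)$, where

$$q_i^n(l)=h_i(l_i^n)+\dot h_i(l_i^n)(l-l_i^n)+\tfrac12c_i^n(l-l_i^n)^2.\tag{3}$$

**(A2)** The curvatures $c_i^n$ are nonnegative and uniformly bounded, and $q_i^n\ge h_i$ on $[0,\bar l_i]$.

The proof in [1] relies on (A2) for the curvatures

$$c_i^n=\left[2\,\frac{h_i(0)-h_i(l_i^n)+l_i^n\dot h_i(l_i^n)}{(l_i^n)^2}\right]_+,\tag{4}$$

interpreted as $[\ddot h_i(0)]_+$ when $l_i^n=0$. Lemma 1 proves (A2) for (4) when each $f_i$ is concave and nondecreasing on $[0,\bar l_i]$. For arbitrary $f_i$, the choice $c_i^n=\max_{[0,\bar l_i]}[\ddot h_i]_+$ satisfies (A2). Raising curvatures to a positive floor preserves (A2).

### B. Image Update Step

The cost for this step is the quadratic $\Phi_n=\phi_n+\mathsf R_n$, where $\mathsf R_n=\mathsf R(\cdot,Z^n,\Gamma^n)$. Suppressing $n$, put $B=\nabla^2\phi_n$ and $S=\nabla^2\mathsf R_n$. The diagonal majorizers are

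$$D_A=\operatorname{diag}(B\mathbf 1)\succeq B,\qquad D_R=2\beta\max_k\|\Omega_k\|^2\sum_j\tau_jP_j^TP_j\succeq S.\tag{5}$$

Split the rays into $M$ subsets, so that $\phi_n=\sum_{m=1}^M\phi_{n,m}$. Let $\zeta_t=M\nabla\phi_{n,m}(x_t)$ with $m\equiv t\pmod M$. Starting from $x_0=x^n$, $g_0=\zeta_0$, and $\eta_0=D_Ax_0-\zeta_0$, relaxed OS-LALM computes

$$\begin{aligned}
s_{t+1}&=\rho_t(D_Ax_t-\eta_t)+(1-\rho_t)g_t,\\
x_{t+1}&=\left[x_t-(\rho_tD_A+D_R)^{-1}\big(s_{t+1}+\nabla\mathsf R_n(x_t)\big)\right]_{\mathcal X},\\
g_{t+1}&=(1-\theta_t)g_t+\theta_t\zeta_{t+1},\qquad \theta_t=\frac{\alpha\rho_t}{1+\rho_t},\\
\eta_{t+1}&=\alpha(D_Ax_{t+1}-\zeta_{t+1})+(1-\alpha)\eta_t.
\end{aligned}\tag{6}$$

Here $[\cdot]_{\mathcal X}$ clips to the box. After $P$ passes, that is, $T=PM$ steps, the algorithm sets $x^{n+1}=x_T$.

Reference [1] takes $\alpha=1.999$, $\rho_0=1$, and

$$\rho_t=\frac{\pi}{\alpha(t+1)}\sqrt{1-\Big(\frac{\pi}{2\alpha(t+1)}\Big)^2},\qquad t\ge1.\tag{7}$$

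We allow any parameters satisfying

$$1\le\alpha\le2,\qquad \rho_0=1,\qquad 0<\rho_t\le1,\qquad \frac1{\rho_t}-\frac1{\rho_{t-1}}\le\frac\alpha2\quad(t\ge1).\tag{8}$$

Lemma 2 shows that (7) satisfies (8).

### C. Sparse Coding and Clustering Step

The pair $(Z^{n+1},\Gamma^{n+1})$ minimizes $\mathsf R(x^{n+1},\cdot,\cdot)$. For each patch and class, the candidate code keeps the transform coefficients of magnitude at least $\gamma_c$ and zeroes the others. The class of least cost is selected, with ties broken arbitrarily.

## IV. Convergence Analysis

Write $G^n=G(x^n,Z^n,\Gamma^n)$. We measure stationarity by

$$d_n=\|\tilde x^n-x^n\|,\qquad \tilde x^n=\left[x^n-(D_A+D_R)^{-1}\nabla\Phi_n(x^n)\right]_{\mathcal X}.\tag{9}$$

Thus $d_n=0$ exactly when $0\in\partial_xG(x^n,Z^n,\Gamma^n)$. For $M=1$, the point $\tilde x^n$ is the first inner iterate.

**Theorem 1.** *Assume (A1), (A2), and (8), and let $M=1$. In outer iteration $n$, run any number $T_n\ge1$ of steps of (6). Let $x^{n+1}=x_{T_n}$, or let $x^{n+1}$ be any point of $\mathcal X$ with $\Phi_n(x^{n+1})\le\Phi_n(x_{T_n})$. The following hold for every initial $(x^0,Z^0,\Gamma^0)$ with $x^0\in\mathcal X$.*

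*1) The iterates are bounded and $G^n$ decreases to a finite limit $G^*$. With a constant $C$ independent of $n$ and of the counts $T_n$,*

$$G^{n+1}\le G^n-\frac\mu2d_n^2,\qquad \|x^{n+1}-x^n\|\le Cd_n.\tag{10}$$

*2) We have $\sum_n\|x^{n+1}-x^n\|<\infty$, so $x^n$ converges to an image $x^*$. For some $p>0$, both $\|x^n-x^*\|$ and $G^n-G^*$ are $O(n^{-p})$.*

*3) Every accumulation point $(x^*,Z^*,\Gamma^*)$ has objective value $G^*$ and satisfies*

$$0\in\partial_xG(x^*,Z^*,\Gamma^*),\qquad (Z^*,\Gamma^*)\in\arg\min_{Z,\Gamma}G(x^*,Z,\Gamma).\tag{11}$$

*4) Suppose $\dot f_i>0$ on $[0,\bar l_i]$ for all $i$. Fix all problem data except $Y$, including the weights $\tau_j$. For $Y$ outside a set of Lebesgue measure zero, both errors in Part 2 decay geometrically. This set does not depend on the initialization or on the algorithmic choices.*

The choice $x^{n+1}=x_{T_n}$ is the unmodified algorithm, and the counts may be constant, unbounded, or adaptive. Choosing the exact minimizer of $\Phi_n$ over $\mathcal X$ gives the setting of [1]. By (11), the code and class of a patch also converge whenever its coding and clustering problem at $x^*$ has a unique solution.

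The theorem also covers a safeguarded OS method with any number of subsets: keep whichever of the OS output and $\tilde x^n$ has the smaller surrogate value. The next result treats ordered subsets without a safeguard.

**Theorem 2.** *Assume (A1), (A2), and (8). Fix $M,P\ge1$, let $x^0\in\mathcal X$, and set $x^{n+1}=x_{PM}$. Let*

$$\bar\xi_n=\max_{0\le t<PM}\|\zeta_t-\nabla\phi_n(x_t)\|$$

*be the subset imbalance in outer iteration $n$. There is a constant $C$ such that, for all $N\ge1$,*

$$\frac1N\sum_{n<N}\left(d_n^2+\|x^{n+1}-x^n\|^2\right)\le\frac{C(G^0-\inf G)}{N}+\frac CN\sum_{n<N}\bar\xi_n^2.\tag{12}$$

*The constant depends only on $\mu$, $PM$, the parameters in (8), and bounds on $D_A$ and $D_R$.*

*The order of the last term is attained. For $M=2$, $P=1$, and all small $\xi>0$, there is a problem with $\bar\xi_n\equiv\xi$ on which every run satisfies $d_n+d_{n+1}\ge c\,\xi$ for all $n\ge1$, with $c>0$ independent of $\xi$.*

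## V. An Example With Two Subsets

This section proves the last assertion of Theorem 2. Take one voxel and two rays, each forming a subset, with

$$A=(1,1)^T,\quad f_i(l)=l,\quad \sigma=0,\quad I_0=2e,\quad Y_1=1+\xi/2,\quad Y_2=1-\xi/2,$$

where $0<\xi\le1$. Let $K=\Omega_1=\tau_1=\beta=1$, $x_{\max}=2$, and $\gamma_c=3$, and use the curvatures (4).

For $n\ge1$ the code is zero. The objective is then $4e^{1-x}+2x+x^2$ up to a constant, so $x=1$ is the only image satisfying (11).

The two curvatures are equal, independent of $\xi$, and smooth in $x^n\in[0,2]$. Hence the subset gradient errors are $-\xi$ at $t=0$ and $+\xi$ at $t=1$. Also $x^{n+1}=\mathcal T_\xi(x^n)$ for $n\ge1$, where $\mathcal T_\xi$ is Lipschitz uniformly in $\xi$.

Start (6) at $x_0=1$, with $D_A=B$ and $D_R=2$. For small $\xi$ no clipping occurs, and substitution gives

$$x_1-1=\frac{\xi}{B+2},\qquad (\rho_1B+2)(x_2-1)=-\frac\alpha2(1-\rho_1)B(x_1-1)-(\alpha-1+\alpha\rho_1)\xi.$$

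Thus $|\mathcal T_\xi(1)-1|\ge c'\xi$ for some $c'>0$. The objective has second derivative at least $2$, so (9) gives $|x^n-1|\le Cd_n$. Therefore

$$c'\xi\le|\mathcal T_\xi(1)-\mathcal T_\xi(x^n)|+|x^{n+1}-1|\le C'(d_n+d_{n+1}),$$

as claimed. In particular, no run converges to $1$, and every run has an accumulation point violating (11).

## VI. Conclusions

With one subset, SPULTRA converges however early its image updates are stopped. With several subsets, as in the experiments of [1], the stationarity error is controlled by the subset imbalance and cannot in general be removed without changing the algorithm. Our guarantees concern partial optimality; we do not claim that the limit is a local or global minimizer.

---

# Supplementary Materials

## VII. Proofs of the Convergence Theorems

The symbol $C$ denotes a positive constant, independent of $n$, that may change between occurrences. The matrices in (5) are uniformly bounded by (A2).

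### A. Preliminaries

#### 1) Surrogate functions

**Lemma 1.** *If $s_{2i}\le0$ and $\dot f_i\ge0$ on $[0,\bar l_i]$ for all $i$, then (4) satisfies (A2).*

*Proof.* Drop the index $i$. Taylor's theorem gives $0\le c^n\le\max_{[0,\bar l]}|\ddot h|$. With $b=I_0e^{-u}$,

$$\dot\psi(u)=b\Big(\frac Y{b+\sigma^2}-1\Big),\qquad \ddot\psi(u)=b\Big(1-\frac{Y\sigma^2}{(b+\sigma^2)^2}\Big),\qquad \ddot h=\ddot\psi(f)\dot f^2+2s_2\dot\psi(f).$$

Both factors of $\ddot\psi$ are nonincreasing in $u$. Hence $\ddot\psi(f)\ge0$ precisely on an initial subinterval of $[0,\bar l]$, possibly empty. There, $\ddot\psi(f)$ and $\dot f^2$ are nonnegative and nonincreasing, and $\dot\psi(f)$ is nondecreasing. So $\ddot h$ is nonincreasing on that subinterval. Beyond it, $Y>b+\sigma^2$, so $\dot\psi(f)>0$ and $\ddot h\le0$.

It follows that $\{\ddot h>c^n\}$ is an initial subinterval. Let $l_c$ be its right endpoint, with $l_c=0$ if it is empty. The gap $\Theta=q^n-h$ is strictly concave on $[0,l_c]$ and convex on $[l_c,\bar l]$. Moreover, $\Theta(l^n)=\dot\Theta(l^n)=0$, and (4) gives $\Theta(0)\ge0$.

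If $l^n=0$, then $c^n\ge\ddot h(0)$ and $l_c=0$. If $0<l^n<l_c$, strict concavity would force $\Theta(0)<0$. Thus $l^n\ge l_c$. Convexity gives $\Theta\ge0$ on $[l_c,\bar l]$, and concavity then gives $\Theta\ge0$ on $[0,l_c]$. ∎

#### 2) The penalty schedule

**Lemma 2.** *The schedule (7) satisfies (8) for every $\alpha\in[1,2]$.*

*Proof.* For $t\ge1$ we have $1/\rho_t=\Lambda(\alpha(t+1)/\pi)$, where $\Lambda(y)=y\,(1-1/(4y^2))^{-1/2}$ for $y>1/2$. The identity $\Lambda(y)^2-1=(2y^2-1)^2/(4y^2-1)$ gives $0<\rho_t\le1$.

The binomial series shows that $\Lambda(y)-y$ is decreasing. Hence $1/\rho_t-1/\rho_{t-1}\le\alpha/\pi$ for $t\ge2$. Finally, $\Lambda(2/\pi)<1.1$, so $1/\rho_1\le1.1+2(\alpha-1)/\pi\le1+\alpha/2$. ∎

#### 3) An energy function for the inner loop

Fix $n$, and allow any $M$. Write $\Phi=\Phi_n$, $\phi=\phi_n$, and

$$\nu=\alpha-1,\qquad U=D_A-B\succeq0,\qquad E=D_R-S\succeq0.$$

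Define auxiliary sequences by $u_0=v_0=x_0$ and

$$u_{t+1}=u_t+\theta_t(x_{t+1}-u_t),\qquad v_{t+1}=v_t+\alpha(x_{t+1}-v_t).$$

For $t\ge1$, put $\Delta_t=x_t-x_{t-1}$, $w_t=x_t-u_{t-1}$, and $e_t=x_t-v_{t-1}$. Then

$$w_1=e_1=\Delta_1,\qquad w_{t+1}=\Delta_{t+1}+(1-\theta_{t-1})w_t,\qquad \Delta_{t+1}=e_{t+1}+\nu e_t.\tag{13}$$

The subset errors $\xi_t=\zeta_t-\nabla\phi(x_t)$ enter through $p_0=p_0'=\xi_0$ and

$$p_{t+1}=(1-\theta_t)p_t+\theta_t\xi_{t+1},\qquad p'_{t+1}=\alpha\xi_{t+1}-\nu p'_t,\qquad \varepsilon_t=(1-\rho_t)p_t+\rho_tp'_t.\tag{14}$$

All of these vanish when $M=1$. Set $V_0=\Phi(x_0)$ and $\kappa_0=0$. For $t\ge1$, define

$$V_t=\Phi(x_t)+\|e_t\|_U^2+\frac12\|w_t\|_B^2+\frac{\|\Delta_t\|_E^2}{\alpha\rho_{t-1}},\qquad \kappa_t=\frac{2-\rho_t}{\rho_t+\nu\rho_{t-1}}.\tag{15}$$

Finally, let $\hat\varepsilon_0=\varepsilon_0$ and $\hat\varepsilon_t=(1+\kappa_t)\varepsilon_t-\kappa_t\varepsilon_{t-1}$ for $t\ge1$.

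**Lemma 3.** *Under (8), for every $t\ge0$,*

$$\Phi(x_{t+1})\le V_{t+1}\le V_t-\left(\tfrac12+\kappa_t\right)\|\Delta_{t+1}\|_S^2-\langle\hat\varepsilon_t,\Delta_{t+1}\rangle.\tag{16}$$

*Proof.* The first inequality is immediate from (15). We prove the second in four steps.

*a) Optimality conditions.* Since $\nabla\phi$ is affine, induction in (6) gives

$$g_t=\nabla\phi(u_t)+p_t,\qquad \eta_t=D_Av_t-\nabla\phi(v_t)-p'_t.$$

Clipping is the projection onto $\mathcal X$ in every positive diagonal metric. The update of $x$ therefore satisfies

$$0\in\rho_tD_Ae_{t+1}+\rho_t\nabla\phi(v_t)+(1-\rho_t)\nabla\phi(u_t)+\nabla\mathsf R_n(x_t)+D_R\Delta_{t+1}+\varepsilon_t+\mathcal N(x_{t+1}).$$

Expanding the three gradients about $x_{t+1}$ gives

$$\begin{gathered}r_{t+1}-\varepsilon_t\in\nabla\Phi(x_{t+1})+\mathcal N(x_{t+1}),\\ r_{t+1}:=(1-\rho_t)Bw_{t+1}-\rho_tUe_{t+1}-E\Delta_{t+1}.\end{gathered}\tag{17}$$

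Hence, for $k\ge1$ and $x\in\mathcal X$,

$$\Phi(x)\ge\Phi(x_k)+\langle r_k-\varepsilon_{k-1},x-x_k\rangle+\tfrac12\|x-x_k\|_{B+S}^2.\tag{18}$$

*b) The first step.* Since $\rho_0=1$, we have $r_1=-(U+E)\Delta_1$. Taking $k=1$ and $x=x_0$ in (18) gives

$$V_0\ge\Phi(x_1)+\|\Delta_1\|_{U+E}^2+\tfrac12\|\Delta_1\|_{B+S}^2+\langle\varepsilon_0,\Delta_1\rangle.$$

This proves (16) for $t=0$, because $\alpha\ge1$.

*c) The weights.* Fix $t\ge1$. Abbreviate $\rho=\rho_t$, $\rho'=\rho_{t-1}$, $\kappa=\kappa_t$, $\theta=\theta_{t-1}$, and $\Delta=\Delta_{t+1}$. Put $a=(1+\kappa)\rho$ and $b=\kappa\rho'$. By (15) and (8),

$$a+\nu b=2,\qquad a-b=\frac{\alpha\rho\rho'-2(\rho'-\rho)}{\rho+\nu\rho'}\ge0.$$

Together with $\nu\ge0$ and $\rho'\le1$, these imply

$$0<b\le\frac2\alpha\le a,\qquad 0<\theta\le\frac\alpha2\le1.\tag{19}$$

Take (18) with $(k,x)=(t+1,x_t)$ and weight $1+\kappa$. Add (18) with $(k,x)=(t,x_{t+1})$ and weight $\kappa$. The result is

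$$\Phi(x_t)-\Phi(x_{t+1})\ge\left(\tfrac12+\kappa\right)\|\Delta\|_{B+S}^2-\langle(1+\kappa)r_{t+1}-\kappa r_t,\Delta\rangle+\langle\hat\varepsilon_t,\Delta\rangle.$$

Inserting (15) and (17), and grouping terms by matrix, gives

$$V_t-V_{t+1}\ge\left(\tfrac12+\kappa\right)\|\Delta\|_S^2+\langle\hat\varepsilon_t,\Delta\rangle+Q_U+Q_B+Q_E,$$

where

$$\begin{aligned}
Q_U&=\langle ae_{t+1}-be_t,\Delta\rangle_U+\|e_t\|_U^2-\|e_{t+1}\|_U^2,\\
Q_B&=\left(\tfrac12+\kappa\right)\|\Delta\|_B^2-\langle(1+\kappa-a)w_{t+1}-(\kappa-b)w_t,\Delta\rangle_B+\tfrac12\|w_t\|_B^2-\tfrac12\|w_{t+1}\|_B^2,\\
Q_E&=\Big(1+\kappa-\frac1{\alpha\rho}\Big)\|\Delta\|_E^2-\kappa\langle\Delta_t,\Delta\rangle_E+\frac1{\alpha\rho'}\|\Delta_t\|_E^2.
\end{aligned}$$

*d) Each form is nonnegative.* Substituting $\Delta=e_{t+1}+\nu e_t$ and using $a+\nu b=2$, we obtain

$$Q_U=\frac{\alpha(a-b)}4\|e_{t+1}+e_t\|_U^2+\frac{(2-\alpha)(a+b)}4\|e_{t+1}-e_t\|_U^2\ge0.$$

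In $Q_B$, substitute $w_{t+1}=\Delta+(1-\theta)w_t$. Since $2-a=\nu b$ and $1-\theta=(1-\nu\rho')/(1+\rho')$, the coefficient of $-\langle w_t,\Delta\rangle_B$ is

$$(\kappa+\nu b)(1-\theta)-(\kappa-b)=\frac{\kappa\rho'^2(1-\nu^2)}{1+\rho'}=(2-\alpha)b\theta.$$

Thus

$$Q_B=(a-1)\|\Delta\|_B^2-(2-\alpha)b\theta\,\langle w_t,\Delta\rangle_B+\tfrac12\theta(2-\theta)\|w_t\|_B^2.$$

Both diagonal coefficients are nonnegative. By (19) and $0\le2-\alpha\le1$,

$$(2-\alpha)^2b^2\theta^2\le\frac{2(2-\alpha)^2}{\alpha}\,\theta\le\frac{2(2-\alpha)}{\alpha}\,\theta\le2(a-1)\theta(2-\theta).$$

This is the discriminant condition, so $Q_B\ge0$.

Finally, (19) gives $1/(\alpha\rho)\le(1+\kappa)/2$ and $1/(\alpha\rho')\ge\kappa/2$. Therefore

$$Q_E\ge\tfrac12\|\Delta\|_E^2+\tfrac\kappa2\|\Delta-\Delta_t\|_E^2\ge0.$$

This proves (16). ∎

### B. Proof of Theorem 1 - Part 1

Now $M=1$, so the errors in (16) vanish and $x_1=\tilde x^n$. Exact sparse coding and clustering, (A2), and Lemma 3 give

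$$G^{n+1}\le G(x^{n+1},Z^n,\Gamma^n)\le\Phi_n(x^{n+1})\le V_{T_n}\le V_1\le\Phi_n(\tilde x^n)+Cd_n^2.\tag{20}$$

Also $V_1\le V_0-\frac\mu2d_n^2$ and $V_0=G^n$. This proves the first inequality in (10).

Put $y=\|x^{n+1}-\tilde x^n\|$. Since $\|r_1\|\le Cd_n$, inequality (18) with $k=1$ and (20) give

$$\tfrac\mu2y^2\le Cd_ny+Cd_n^2.$$

Hence $y\le Cd_n$, which proves the second inequality in (10). None of these constants involves $T_n$.

The images and labels lie in compact sets. For $n\ge1$ the codes are thresholded transforms of the images, so they are bounded too. Since $G\ge\min_{\mathcal X}\mathsf L$, the values $G^n$ decrease to a finite limit $G^*$, and $d_n\to0$.

### C. Proof of Theorem 1 - Part 2

#### 1) Reduction to finitely many analytic functions

A *pattern* $\omega$ consists of labels $\Gamma_j$ and supports $J_j$ for all patches. Define

$$G_\omega(x)=\mathsf L(x)+\beta\sum_j\tau_j\Big\{\sum_{k\notin J_j}[\Omega_{\Gamma_j}P_jx]_k^2+\gamma_c^2|J_j|\Big\}.$$

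There are finitely many patterns, and each $G_\omega$ is real analytic on $\mathbb R^{N_p}$. For $x\in\mathcal X$, let $\operatorname{res}_\omega(x)=\operatorname{dist}(0,\nabla G_\omega(x)+\mathcal N(x))$.

For $n\ge1$, let $\omega_n$ be the pattern of $(Z^n,\Gamma^n)$. On its support, $z_j^n$ equals $\Omega_{\Gamma_j^n}P_jx^n$. Therefore $\Phi_n-G_{\omega_n}$ and its gradient vanish at $x^n$. Its Hessian is bounded on $\mathcal X$, uniformly in $n$. Taylor's theorem, (20), and (17) with $t=0$ now give

$$G^{n+1}\le G_{\omega_n}(\tilde x^n)+Cd_n^2,\qquad \operatorname{res}_{\omega_n}(\tilde x^n)\le Cd_n.\tag{21}$$

Moreover, $G_{\omega_n}(\tilde x^n)\to G^*$, because $G_{\omega_n}(x^n)=G^n$ and $d_n\to0$.

#### 2) A uniform gradient inequality

The Łojasiewicz inequality [13] states the following. If $g$ is real analytic near $\bar x$, then there are $\chi\in[1/2,1)$ and $C$ such that $|g(x)-g(\bar x)|^\chi\le C\|\nabla g(x)\|$ near $\bar x$.

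Let $F$ be a closed face of $\mathcal X$, possibly a vertex or $\mathcal X$ itself. Let $g$ be the restriction of $G_\omega$ to the affine hull of $F$. On the relative interior of $F$, the normal cone is orthogonal to $F$, so $\|\nabla g\|\le\operatorname{res}_\omega$.

Cover the compact set $F\cap\{g=G^*\}$ by finitely many open neighborhoods on which the Łojasiewicz inequality holds. On the rest of $F$, the quantity $|g-G^*|$ is bounded away from zero. Take the largest exponent over all these neighborhoods, faces, and patterns. We obtain $\chi\in[1/2,1)$ and $\epsilon\in(0,1)$ such that, for all $\omega$ and $x\in\mathcal X$,

$$|G_\omega(x)-G^*|<\epsilon\quad\Longrightarrow\quad|G_\omega(x)-G^*|^\chi\le C\operatorname{res}_\omega(x).\tag{22}$$

#### 3) Finite length

Put $\delta_n=G^n-G^*$. If some $\delta_n=0$, then (10) shows that the images are constant from then on. Assume therefore that all $\delta_n>0$.

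For large $n$, (21) and (22) give $\delta_{n+1}\le Cd_n^{1/\chi}+Cd_n^2$. Since $1/\chi\le2$ and $d_n\to0$,

$$\delta_{n+1}^\chi\le Cd_n.\tag{23}$$

Using (10), the concavity of $s\mapsto s^{1-\chi}$, and (23), we find

$$d_n^2\le C\delta_n^\chi\big(\delta_n^{1-\chi}-\delta_{n+1}^{1-\chi}\big)\le Cd_{n-1}\big(\delta_n^{1-\chi}-\delta_{n+1}^{1-\chi}\big).$$

Hence $2d_n\le d_{n-1}+C(\delta_n^{1-\chi}-\delta_{n+1}^{1-\chi})$. Summing, and using $d_{n-1}\le C\delta_{n-1}^{1/2}$, gives

$$\sum_{k\ge n}\|x^{k+1}-x^k\|\le C\sum_{k\ge n}d_k\le C\big(d_{n-1}+\delta_n^{1-\chi}\big)\le C\delta_{n-1}^{1-\chi}.\tag{24}$$

Thus $x^n$ converges to some $x^*$, and (24) bounds $\|x^n-x^*\|$.

#### 4) Rates

By (10) and (23), $\delta_{n+1}^{2\chi}\le C(\delta_n-\delta_{n+1})$ for large $n$. If $\chi=1/2$, this gives geometric decay of $\delta_n$.

Otherwise, put $\lambda=2\chi-1>0$. If $\delta_{n+1}\ge\delta_n/2$, then

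$$\delta_{n+1}^{-\lambda}-\delta_n^{-\lambda}\ge\lambda\delta_n^{-2\chi}(\delta_n-\delta_{n+1})\ge\frac{\lambda}{4C}.$$

If $\delta_{n+1}<\delta_n/2$, the same difference is at least $(2^\lambda-1)\delta_0^{-\lambda}$. Summing gives $\delta_n=O(n^{-1/\lambda})$. In either case, (24) gives the corresponding rate for the images.

### D. Proof of Theorem 1 - Part 3

Consider a subsequence converging to $(x^*,Z^*,\Gamma^*)$. Its labels are eventually constant. So are its supports, because nonzero code entries have magnitude at least $\gamma_c$. Taking limits term by term gives $G(x^*,Z^*,\Gamma^*)=G^*$.

For every fixed $(Z,\Gamma)$ and $n\ge1$, we have $G^n\le G(x^n,Z,\Gamma)$. The limit of this inequality is the second condition in (11).

By (17) with $t=0$, the set

$$\nabla_x(\mathsf L+\mathsf R)(x^n,Z^n,\Gamma^n)+\mathcal N(\tilde x^n)$$

contains a vector of norm at most $Cd_n$. Since $\tilde x^n\to x^*$ and the graph of $\mathcal N$ is closed, the first condition in (11) follows.

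### E. Proof of Theorem 1 - Part 4

It suffices to show that, for almost every $Y$, all the local inequalities used for (22) hold with exponent $1/2$.

Fix a pattern $\omega$, a face $F$ with direction space $\mathcal W$, and a point $x_F\in F$. Write $G_\omega=\mathsf L+\frac12\|x\|_H^2+\text{const}$, with $H\succeq0$. This function is invariant under translations in

$$\mathcal W_0=\mathcal W\cap\ker A\cap\ker H.$$

Let $\mathcal W_1$ be the orthogonal complement of $\mathcal W_0$ in $\mathcal W$, with orthogonal projector $\Pi$. If $\mathcal W_1=\{0\}$, then $G_\omega$ is constant on the affine hull of $F$ and there is nothing to prove.

Otherwise, let $\mathcal O$ be the open subset of $x_F+\mathcal W_1$ on which $\dot f_i([Ax]_i)>0$ for all $i$. Every point of $F$ has a $\mathcal W_0$-translate in $\mathcal O$. Consider the smooth map

$$\Xi:\mathcal O\times\mathbb R^{N_d}\to\mathcal W_1,\qquad \Xi(x,Y)=\Pi\nabla G_\omega(x).$$

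Its differential is surjective. To see this, suppose $y\in\mathcal W_1$ is orthogonal to its range. By (1), $\partial_{Y_i}\nabla G_\omega$ is a nonzero multiple of row $i$ of $A$, so $Ay=0$. Differentiating in $x$ along $y$ then gives $0=y^T\nabla^2G_\omega\,y=\|y\|_H^2$. Thus $y\in\mathcal W_0\cap\mathcal W_1=\{0\}$.

The parametric transversality theorem [14, Ch. 2] states that if $0$ is a regular value of a smooth map $\Xi$, then it is a regular value of $\Xi(\cdot,Y)$ for almost every $Y$. For such $Y$, every critical point $\bar x$ of $g=G_\omega|_{\mathcal O}$ has a nonsingular Hessian. Near $\bar x$,

$$|g(x)-g(\bar x)|\le C\|x-\bar x\|^2\le C\|\nabla g(x)\|^2.$$

Near a noncritical point, the inequality with exponent $1/2$ holds by continuity. Translation invariance transfers these inequalities to the affine hull of $F$, near every point of $F$.

The union of the exceptional sets over all faces and patterns has measure zero and involves no algorithmic choices. Outside it, (22) holds with $\chi=1/2$, and Section VII-C gives geometric decay. This completes the proof of Theorem 1. ∎

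*Remark.* Parts 1–3 used only analyticity of $h_i$ and (A2). They therefore apply to box-constrained PWLS-ULTRA [2], where $\phi_n=\mathsf L$ is quadratic. Quadratics have Łojasiewicz exponent $1/2$, so with $M=1$ that algorithm converges linearly for every data set and all inner iteration counts.

### F. Proof of Theorem 2

Let $T=PM$. By (14), $\|\hat\varepsilon_t\|\le C\bar\xi_n$ for $t<T$, where $C$ depends only on $T$ and the parameters in (8). Young's inequality gives

$$|\langle\hat\varepsilon_t,\Delta_{t+1}\rangle|\le\frac\mu4\|\Delta_{t+1}\|^2+\frac1\mu\|\hat\varepsilon_t\|^2.$$

Summing (16) and using (A2), we obtain

$$G^{n+1}\le\Phi_n(x_T)\le G^n-\frac\mu4\sum_{t=1}^T\|\Delta_t\|^2+C\bar\xi_n^2.$$

The Cauchy–Schwarz inequality gives $\|x^{n+1}-x^n\|^2\le T\sum_t\|\Delta_t\|^2$. Clipping is nonexpansive and $D_A+D_R\succeq\mu I$, so $d_n\le\|\Delta_1\|+\bar\xi_n/\mu$. Therefore

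$$d_n^2+\|x^{n+1}-x^n\|^2\le C(G^n-G^{n+1})+C\bar\xi_n^2.$$

Summing over $n<N$ proves (12). The lower bound was proved in Section V. ∎
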